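\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled,linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Composing Server Chains Once Is Within a Constant of Optimal for Exponential Jobs under Renewal Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster that serves a large model through pipeline parallelism can spend its memory on a few fast server chains or on many slower ones. Sun, He and Hou proposed to make this choice once, offline, and afterwards only to dispatch jobs. We bound what this architecture loses against an orchestrator that may move model blocks, reallocate caches and migrate running jobs at any instant and at no cost. Job sizes are assumed independent, exponential and unknown in advance. Under Poisson arrivals, a single composition with any non-idling dispatcher comes within a factor of $3$ of the optimal mean response time, for every cluster and every stable load, and $3$ cannot be improved. Under arbitrary renewal arrivals, however bursty, a single composition with a simple paced dispatcher comes within $2+\sqrt2$. In both cases the composition minimizes an explicit index of its concurrency and its total service rate. Finally, on a given composition and for any arrival process independent of the job sizes, an online dispatcher that never moves a job comes within a factor of $2$ of the best migrating policy, and $2$ cannot be improved either.
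\end{abstract}

\section{Introduction}\label{sec:intro}

GPU memory has two competing uses in pipeline-parallel model serving. It stores model blocks, and it stores the key-value (KV) caches of the requests in progress. Placing more blocks on each server shortens the chain of servers that a request must traverse, but leaves room for fewer concurrent requests. The number and the speeds of the ``servers'' of the resulting queue are therefore design variables.

Sun, He and Hou~\cite{SHH} formalized this as \emph{server chain composition}. They fix the block placement and the cache allocation offline, and dispatch jobs online to the fastest free chain. Their goal is to minimize mean response time. Since this objective is hard to evaluate, they minimize the concurrency needed to reach a given stability margin, and tune the remaining parameter with bounds on the response time. The design works well in experiments, but its distance from optimal operation is unknown. There are two reasons to fear that the distance is large. First, the best composition for a short backlog may be incompatible with the best one for a long backlog, and systems that change the placement at run time are being built~\cite{PipeLive}. Second, real demand is bursty: in the trace used in~\cite{SHH}, the inter-arrival times have about $13$ times the standard deviation of an exponential variable with the same mean.

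We show that, for exponential job sizes and renewal arrivals, \emph{all forms of run-time reconfiguration together are worth at most a small universal constant}. The constant does not depend on the cluster, the model, the load or the inter-arrival distribution. Our proofs also identify which composition to use.

\subsection{Related Work}

\textbf{Model-parallel model serving:}
Block placement was studied heuristically for PETALS~\cite{Petals}, and with guarantees on per-token inference time under bounded concurrency in~\cite{BPRR}. The closest work is~\cite{SHH}. It solves a simplified placement problem optimally when the servers have equal memory, and bounds the response time of a \emph{given} composition under Poisson arrivals. None of these works bounds the mean response time relative to the best reconfiguring policy.

\textbf{Static versus dynamic control:}
Berg, Dorsman and Harchol-Balter~\cite{Berg} showed that a fixed degree of parallelism can match the optimal malleable policy as the number of cores grows, for Poisson arrivals and a concave speedup curve. Our bounds hold at every system size and need no concavity. Universal guarantees for static policies are known in pricing~\cite{Besbes,Bergquist}, and fixed and state-dependent speeds were compared under an energy penalty in~\cite{Wierman}. Those works inspired the form of our question. They assume Poisson arrivals, whereas our main technical step is a comparison theorem for arbitrary renewal arrivals.

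\textbf{Load balancing:}
Keeping the jobs on the fastest servers, with migration, is a standard lower bound for heterogeneous queues~\cite{Bhambay,SHH}. Without migration one faces the slow-server problem. Its optimal policy is known for a few server configurations under Poisson arrivals~\cite{LinKumar,Wang}, and fastest-server-first is asymptotically optimal in a many-server limit~\cite{Armony}. We know of no earlier tight bound on the value of migration under arbitrary arrivals. Our dispatcher keeps the service clocks of idle servers running. This is a classical device for \emph{analyzing} multiserver queues~\cite{IW,GG}, which we use as a control rule.

\subsection{Summary of Contributions}
All results assume i.i.d.\ exponential job sizes that are independent of the arrivals and unknown to the orchestrator.
\begin{enumerate}
\item For Poisson arrivals, one composition with the dispatcher of~\cite{SHH} is within a factor of $3$ of the best fully dynamic policy (Theorem~\ref{thm:poisson}). The factor is tight within the memory model of~\cite{SHH} (Theorem~\ref{thm:three}).
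\item For every renewal arrival process with finite mean, one composition with a paced dispatcher is within $2+\sqrt2\approx3.41$. The dispatcher of~\cite{SHH} is within $24$ once the slowest chains are discarded (Theorem~\ref{thm:renewal}).
\item For a given composition and arbitrary arrivals, the worst-case cost of forbidding migration to an online dispatcher is exactly a factor of $2$ (Theorems~\ref{thm:any} and~\ref{thm:two}).
\end{enumerate}

\textbf{Roadmap.} Section~\ref{sec:model} defines the model, Section~\ref{sec:main} gives the policies and their guarantees, Section~\ref{sec:tight} gives the lower bounds, and Section~\ref{sec:concl} lists what remains open. \textbf{The proofs are in Appendix~\ref{app:proofs}.}

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

\subsubsection{Abstract Model}
A \emph{job server} of rate $\mu>0$ processes one job at a time and completes $\mu$ units of work per unit time. A \emph{composition} $z$ is a nonempty finite multiset of job servers that can run simultaneously. We write $|z|$ for their number and $\nu(z)$ for their total rate. A cluster is described by a finite family $\cF$ of compositions. We assume only that every nonempty subset of a composition in $\cF$ is also in $\cF$.

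Job sizes are i.i.d.\ exponential with mean $1$ and independent of the arrivals. A size is revealed only when the job completes. The system starts empty. Let $\Lambda(t)$ be the number of arrivals by time $t$, with $\E\Lambda(t)<\infty$, and let $N(t)$ be the number of jobs present. Arrivals are \emph{renewal} if the inter-arrival times are i.i.d.\ copies of a variable $X\ge0$ with $\E X=1/\lambda\in(0,\infty)$. No higher moment is assumed.

\subsubsection{Connection to Large Model Serving}\label{sec:physical}
In the model of~\cite{SHH} there are $L$ blocks of size $s_m$. Physical server $j$ has memory $M_j$ and hosts a contiguous range of blocks. A \emph{chain} is a sequence of servers that covers all blocks in order, where each server processes those of its blocks that have not yet been processed. If server $j$ processes $m$ blocks of a job, it adds $\tau^c_j+m\tau^p_j$ to the mean service time, and it holds $ms_c$ units of cache for as long as the job runs. A chain with mean service time $T_k$ and cache for $c_k$ jobs provides $c_k$ job servers of rate $1/T_k$. The family $\cF$ consists of the compositions given by all placements and cache allocations that fit in memory.

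\subsection{Optimization Problems}

\emph{Static policies:}
A static policy selects one $z\in\cF$ and keeps it forever. Its dispatcher starts waiting jobs in arrival order, and a started job runs to completion on the same job server. The dispatcher is \emph{non-idling} if no job waits while a job server is free. The Join-the-Fastest-Free-Chain (JFFC) rule of~\cite{SHH} is an example.

\emph{Dynamic policies:}
At every instant, a dynamic policy may select any $z\in\cF$ and assign distinct jobs to its job servers in any way. Reloading blocks, preempting jobs and migrating them take no time. The policy may even know all arrival times in advance.

\emph{Design Objective:}
For renewal arrivals we measure mean response time through Little's law,
\[
T:=\limsup_{t\to\infty}\frac1{\lambda t}\,\E\int_0^tN(s)\,ds,
\]
and write $T^*$ for its infimum over dynamic policies. We assume that $\nu(z)>\lambda$ for some $z\in\cF$. For other arrival processes we compare $\E\int_0^tN(s)\,ds$ directly. At $t=\infty$ this is the expected total response time.

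\section{Near-Optimal Job Serving}\label{sec:main}

\subsection{Server Chain Composition}

\subsubsection{The Dynamic Benchmark}
The largest service rate available to $n$ jobs is
\[
f(n):=\max\{\nu(z):z\in\cF,\ |z|\le n\}.
\]
Given rates $g=(g_n)_{n\ge1}$, let $V_g(t)$ count the jobs in a queue that has the given arrivals and has departure rate $g_n$ when it holds $n$ jobs. The following comparison is standard; see, e.g.,~\cite{Berg,Bhambay}.

\begin{lemma}\label{lem:couple}
Suppose a system has departure intensity at most $g_n$ whenever it holds $n$ jobs. Then it can be coupled with $V_g$ so that $N(t)\ge V_g(t)$ for all $t$. In particular, it is optimal to run a composition attaining $f(N(t))$ at all times, and the optimal occupancy process is $V_f$.
\end{lemma}

This optimal policy may rebuild the whole placement after every arrival and every departure. We now show that little is lost by never doing so.

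\subsubsection{Poisson Arrivals}
For a composition with $\nu(z)>\lambda$, define the index
\begin{equation}\label{eq:A}
A(z):=|z|-1+\frac{\lambda}{\nu(z)-\lambda}.
\end{equation}

\begin{theorem}\label{thm:poisson}
Let arrivals be Poisson and let $z\in\cF$ minimize~\eqref{eq:A}. Every non-idling dispatcher on $z$, including JFFC, satisfies
\[
T\le A(z)/\lambda\le 3\,T^*.
\]
\end{theorem}

The idea is as follows. If no composition has an index below $A$, then $f(n)$ exceeds $\lambda$ by at most $\lambda/(A+1-n)$ for $n<A+1$. The stationary law of $V_f$ then decays no faster than a triangle with base $A$, whose mean is $A/3$.

\emph{Parameter tuning:}
The program of~\cite{SHH} minimizes $|z|$ subject to $\nu(z)\ge\lambda/\bar\rho$, where the target load $\bar\rho$ is an input. Let $z$ minimize~\eqref{eq:A} and put $\bar\rho=\lambda/\nu(z)$. Every optimal solution of that program then also minimizes~\eqref{eq:A}. So the program is $3$-optimal for the true objective, provided that $\bar\rho$ is chosen by the index.

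A small increase in speed turns the factor $3$ into an additive term, which is negligible when the optimal system holds many jobs.

\begin{proposition}\label{prop:speed}
Let arrivals be Poisson and $\epsilon>0$. If its job servers run $1+\epsilon$ times faster, some composition with any non-idling dispatcher has $T\le T^*+(1+4/\epsilon)/\lambda$, where $T^*$ refers to the original speeds.
\end{proposition}

\subsubsection{Renewal Arrivals}\label{sec:renewal}
For $\eta>0$ let
\[
\Phi(\eta):=\frac{\E[1-e^{-\eta X}]}{\eta}=\int_0^\infty e^{-\eta t}\,\Prb(X>t)\,dt .
\]
This function decreases continuously and strictly from $1/\lambda$ to $0$. For $\nu>\lambda$, define $w(\nu)$ by $\Phi(1/w(\nu))=1/\nu$. We use two classical facts about the GI/M/1 queue with service rate $\nu$~\cite{Asmussen}. Its mean response time is $w(\nu)$. Its stationary occupancy just after an arrival is geometric on $\{1,2,\dots\}$ with mean
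\begin{equation}\label{eq:m}
\nu\,w(\nu)=1\big/\E\big[1-e^{-X/w(\nu)}\big]>1 .
\end{equation}
Both $w(\nu)$ and $\nu w(\nu)$ decrease in $\nu$. For $\nu(z)>\lambda$, define the index
\begin{equation}\label{eq:B}
B(z):=\frac{|z|}{\nu(z)}+w(\nu(z)).
\end{equation}

\begin{theorem}\label{thm:renewal}
Let arrivals be renewal and let $z\in\cF$ minimize~\eqref{eq:B}.
\begin{enumerate}
\item[(i)] Uniform pacing (Section~\ref{sec:lb}) on $z$ satisfies $T\le B(z)\le(2+\sqrt2)\,T^*$.
\item[(ii)] For some $k$, every non-idling dispatcher on the $k$ fastest job servers of $z$, including JFFC, satisfies $T\le7B(z)\le24\,T^*$.
\end{enumerate}
\end{theorem}

Thus $\min_zB(z)$ determines the optimal mean response time up to a universal constant. The difficulty is that $V_f$ no longer has a product form: the probability of one level relative to the next depends on the rates at all higher levels. The next lemma supplies a product-form lower bound that holds for every inter-arrival distribution.

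\begin{lemma}\label{lem:hazard}
Let arrivals be renewal, and let $\lambda<g_1\le g_2\le\cdots$ be eventually constant. Put $m_n:=g_nw(g_n)$. The stationary value $\xi$ of $V_g$ just after an arrival stochastically dominates the distribution
\[
b_n\ \propto\ \frac1{g_n}\prod_{k=1}^{n-1}\Big(1-\frac1{m_k}\Big),\qquad n\ge1.
\]
\end{lemma}

\emph{Complexity:}
We do not claim that the indices can be minimized efficiently over all placements. Even deciding whether some allocation on given chains reaches a given total rate is NP-hard~\cite{SHH}. The theorems apply, however, to any family. Given a list of candidate compositions, such as those produced in~\cite{SHH} for different cache reservations, it suffices to evaluate the index on the $k$ fastest job servers of each candidate, for each $k$. The guarantees then hold against all dynamic policies that switch among the candidates.

\emph{Remark:}
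Some restriction on the arrivals is necessary. Let $\cF$ offer either one job server of rate $1$, or up to $r^2$ job servers of rate $1/r$. Let $r^2$ jobs arrive together with probability $r^{-3}$, and a single job otherwise. Every static policy has expected total response time at least $r/2$, while a dynamic policy achieves $2$.

\subsection{Load Balancing}\label{sec:lb}

\subsubsection{Paced Dispatch}
Fix a composition with rates $\mu_1\ge\dots\ge\mu_n$. A non-idling dispatcher can give a slow job server far more than its share of the jobs. Alg.~\ref{alg:pace} prevents this by letting job server $i$ accept work only at rate $\mu_i$, whether it is busy or not. We call it \emph{uniform pacing} if $\theta_i=1$ for all $i$, and \emph{ranked pacing} if $\theta_i=i$. Neither version uses any information about the arrival process.

\begin{algorithm}[t]
\small
\SetKwInOut{Input}{input}
\Input{Rates $\mu_1\ge\dots\ge\mu_n$ and positive integer thresholds $\theta_1,\dots,\theta_n$}
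at time $0$, start an exponential timer of rate $\mu_i$ at each job server $i$\;
\tcp{When a job arrives:}
append it to the central queue\;
\tcp{When job server $i$ completes a job or its timer expires (a tick of $i$):}
\eIf{at least $\theta_i$ jobs are waiting}
{start the oldest waiting job on $i$\;}
{start a new exponential timer of rate $\mu_i$ at $i$\;}
\caption{Paced Dispatch}\label{alg:pace}
\end{algorithm}

\subsubsection{Response Time Analysis}

\begin{lemma}\label{lem:pace}
For any arrival process, the number $W$ of waiting jobs under Alg.~\ref{alg:pace} is distributed as $V_g$ with $g_k=\sum_{i:\theta_i\le k}\mu_i$. Moreover, for all $t$,
\[
\E\int_0^tN(s)\,ds\le\E\int_0^t\Big(W(s)+\big|\{i:\theta_i\le W(s)\}\big|\Big)\,ds .
\]
\end{lemma}

Under ranked pacing, the waiting line alone behaves like the whole optimal migrating system. The jobs in service cost at most as much again.

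\begin{theorem}\label{thm:any}
Fix a composition, any arrival process and any $t\in(0,\infty]$. Under ranked pacing, $\E\int_0^tN(s)\,ds$ is at most twice its value under any policy on the same job servers, even a policy that preempts and migrates jobs and knows all arrival times.
\end{theorem}

\emph{Remark:}
For Poisson arrivals, the optimal migrating system is the lower bound in~\cite[Theorem~3.7]{SHH}, which was found there to be the best guide for tuning the composition. Theorem~\ref{thm:any} gives this practice a guarantee. The composition that minimizes the lower bound, run with ranked pacing, is within a factor of $2$ of every static policy.

\section{Worst-case Evaluation}\label{sec:tight}

\subsection{The Value of Recomposition}
The factor $3$ is needed already in the physical model of Section~\ref{sec:physical}. In our instance, a hub server makes room for one more job by dropping one more block, and the dropped blocks must then be processed at a more distant server.

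\begin{theorem}\label{thm:three}
For every $\epsilon>0$ there is a cluster in the model of~\cite{SHH}, with Poisson arrivals, in which every policy with a fixed block placement has $T\ge(3-\epsilon)T^*$. This holds even if the policy may reallocate caches and migrate jobs.
\end{theorem}

\subsection{The Value of Migration}

\begin{theorem}\label{thm:two}
For every $\epsilon>0$ there are a composition and a random arrival process with the following property. Every online dispatcher that neither preempts nor migrates jobs has expected total response time at least $2-\epsilon$ times that of the optimal migrating policy. This holds even if the dispatcher knows the law of the arrivals.
\end{theorem}

The instance is a surge of demand with a random duration, as in lower bounds for ski rental~\cite{Karlin}. A slow job server left idle lets the backlog grow. A slow job server put to work holds its job after the surge has ended.

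\section{Conclusion}\label{sec:concl}
For exponential job sizes and renewal arrivals, composing server chains once loses at most a universal constant against free run-time reconfiguration. The worst-case factor is exactly $3$ for Poisson arrivals, and lies between $3$ and $2+\sqrt2$ over all renewal processes. We have not determined its exact value in the latter case. Nor have we determined it when the dynamic policy must pay for reloading and migration; our upper bounds still hold there, but may not be tight. Our proofs use the exponential size distribution throughout, and other size distributions remain open.

\appendix
\section{Appendix}

\subsection{Notation}
\begin{center}\small
\begin{tabular}{c|l}
Notation & Description\\\hline
$\cF$, $z$ & family of compositions, one composition\\
$|z|$, $\nu(z)$ & number and total rate of the job servers in $z$\\
$X$, $\lambda$, $\Lambda(t)$ & inter-arrival time, arrival rate, number of arrivals by time $t$\\
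$N(t)$, $W(t)$ & number of jobs present, number of jobs waiting\\
$f(n)$ & largest total rate available to $n$ jobs\\
$V_g$ & occupancy of the queue with state-dependent departure rates $g$\\
$w(\nu)$ & mean response time of the GI/M/1 queue with service rate $\nu$\\
$T^*$ & optimal mean response time over dynamic policies
\end{tabular}
\end{center}

\subsection{Supporting Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Give both systems the same arrivals, and drive their departures by one unit-rate Poisson process on $[0,\infty)^2$. A point $(t,u)$ causes a departure from a system if $u$ is at most its departure intensity just before $t$. When $N=V_g$, a departure from the first system is also a departure from the second. Departures occur one at a time, so $N\ge V_g$ is preserved.

Sizes are exponential and unknown, so the departure intensity of a policy is the total rate of its occupied job servers. These form a composition of size at most $N(t)$. Hence the intensity is at most $f(N(t))$, and the stated policy attains this value.
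\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
\emph{Static policy.} Give each job server $i$ of $z$ an independent Poisson clock of rate $\mu_i$. A tick completes the job on $i$, if there is one. Let $Q$ be the single-server queue with the same arrivals that loses a job at every tick at which it is nonempty. Its service rate is $\nu(z)$. For any arrival process and any non-idling dispatcher,
\begin{equation}\label{eq:NQ}
N(t)\le Q(t)+|z|-1 .
\end{equation}
Indeed, arrivals increase both sides equally. At a tick with $N\ge|z|$ all job servers are busy, so $N$ decreases. If $N\le|z|-1$, the inequality is trivial. For Poisson arrivals $Q$ has stationary mean $\lambda/(\nu(z)-\lambda)$, so $\lambda T\le A(z)$.

\emph{Dynamic policies.} Rescale time so that $\lambda=1$. Put $A:=A(z)$ and $M:=\lceil A\rceil$. Let $1\le n\le M$. If $f(n)>1$, the composition attaining $f(n)$ has index at least $A$, so $n-1+1/(f(n)-1)\ge A$. In either case,
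\[
f(n)\le\frac{A+2-n}{A+1-n}.
\]
The stationary law of $V_f$ satisfies $\pi_n=\pi_{n-1}/f(n)$. Therefore $r_n:=\pi_n/(A+1-n)$ is nondecreasing on $\{0,\dots,M\}$. Let $r_*:=r_{\lceil A/3\rceil}$. Then $(3n-A)(r_n-r_*)\ge0$ for $n\le M$, and $3n-A>0$ for $n>M$. Consequently
\[
3T^*-A=\sum_{n\ge0}(3n-A)\pi_n\ \ge\ r_*\sum_{n=0}^M(3n-A)(A+1-n)=r_*(M+1)(M-A)(1-M+A)\ \ge\ 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Take $\lambda=1$ and $\sigma:=\sqrt{1+\epsilon}$. Let $n$ be the least integer with $f(n)\ge1/\sigma$. After the speedup, the composition attaining $f(n)$ has total rate at least $\sigma$. So~\eqref{eq:NQ} gives $T\le n-1+1/(\sigma-1)$.

For $1\le k\le n-1$, the stationary law of $V_f$ satisfies $\pi_{k-1}\le\pi_k/\sigma$. Given $V_f\le n-1$, the variable $n-1-V_f$ is thus stochastically dominated by a geometric variable on $\{0,1,\dots\}$ with ratio $1/\sigma$, whose mean is $1/(\sigma-1)$. Hence $T^*\ge n-1-1/(\sigma-1)$. Finally, $2/(\sigma-1)=2(\sigma+1)/\epsilon\le1+4/\epsilon$.
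\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hazard}]
The values of $V_g$ just after arrivals form an irreducible Markov chain. It is positive recurrent, because it is dominated by the stable GI/M/1 queue of rate $g_1$. Write $w_n:=w(g_n)$, and define the hazard rates
\[
h_n:=\Prb(\xi=n\mid\xi\ge n),\qquad \hat h_n:=b_n\Big/\sum_{k\ge n}b_k .
\]
It suffices to prove that $h_n\le\hat h_n$ for all $n$.

\emph{Step 1: level crossing.} Let $E_k$ be independent exponential variables of rate $g_k$. Let $\Theta_n$ have the law of $E_n+\dots+E_\xi$ given $\xi\ge n$. This is the time needed to fall below $n$ if no job arrives. Take all these variables independent of $X$. In one step of the stationary chain, the expected numbers of crossings from $n-1$ to $n$ and from $n$ to $n-1$ are equal. The first is $\Prb(\xi=n)$ and the second is $\Prb(\xi\ge n)\Prb(\Theta_n\le X)$. Thus
\begin{equation}\label{eq:cross}
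h_n=\Prb(\Theta_n\le X).
\end{equation}
With $E_n$ independent of $\Theta_{n+1}$, put
\[
D_h(t):=h\,\Prb(E_n\le t)+(1-h)\,\Prb(E_n+\Theta_{n+1}\le t).
\]
Then $\Prb(\Theta_n\le t)=D_{h_n}(t)$, and $D_h(t)$ is nondecreasing in $h$.

\emph{Step 2: downward induction.} We prove that
\begin{equation}\label{eq:ind}
h_n\le\hat h_n\quad\text{and}\quad\Prb(\Theta_n\le t)\le\hat h_n\,m_n\big(1-e^{-t/w_n}\big)\quad\text{for all }t\ge0 .
\end{equation}
Suppose first that $g$ is constant from $n$ on. The chain always re-enters $\{n,n+1,\dots\}$ at $n$. Observed only on this set and shifted down by $n-1$, it is therefore the GI/M/1 chain of rate $g_n$. So $h_n=1/m_n=\hat h_n$, and $\Theta_n$ is exponential with mean $m_n/g_n=w_n$. This gives~\eqref{eq:ind} with equality.

Now assume~\eqref{eq:ind} for $n+1$. We have $w_{n+1}\le w_n$, and $1-e^{-\rho y}\le\rho(1-e^{-y})$ for $\rho\ge1$ and $y\ge0$. Hence
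\[
\Prb(\Theta_{n+1}\le s)\le\hat h_{n+1}\,g_{n+1}\,w_n\big(1-e^{-s/w_n}\big).
\]
The definition of $b$ gives $(1-\hat h_n)\hat h_{n+1}g_{n+1}=\hat h_ng_n(1-1/m_n)$. Combining the two,
\[
(1-\hat h_n)\,\Prb(\Theta_{n+1}\le s)\le\hat h_n(m_n-1)\big(1-e^{-s/w_n}\big).
\]
Conditioning on $E_n$, we obtain
\begin{equation}\label{eq:D}
D_{\hat h_n}(t)\le\hat h_n\int_0^tg_ne^{-g_n(t-s)}\Big[1+(m_n-1)\big(1-e^{-s/w_n}\big)\Big]ds=\hat h_n\,m_n\big(1-e^{-t/w_n}\big).
\end{equation}
The equality holds because $K(t):=m_n(1-e^{-t/w_n})$ satisfies $K(0)=0$ and
\[
K'(t)+g_nK(t)=g_n\big[1+(m_n-1)(1-e^{-t/w_n})\big].
\]

Set $t=X$ in~\eqref{eq:D} and take expectations. By~\eqref{eq:m}, $\E D_{\hat h_n}(X)\le\hat h_n$. The map $h\mapsto\E D_h(X)$ is affine, with slope at most $\Prb(E_n\le X)<1$. By~\eqref{eq:cross}, $h_n$ is its fixed point. Hence $h_n\le\hat h_n$. It follows that $D_{h_n}\le D_{\hat h_n}$, and~\eqref{eq:D} gives the second part of~\eqref{eq:ind}.
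\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pace}]
Each interval between ticks of $i$ is either a new timer or the service time of a job that has not been served before. In both cases it is exponential with rate $\mu_i$ and independent of the past. So the ticks form independent Poisson processes, independent of the arrivals. A tick of $i$ decreases $W$ exactly when $W\ge\theta_i$, which proves the first claim.

The expected number of starts on $i$ by time $t$ is $\mu_i\,\E\int_0^t\ind\{W\ge\theta_i\}\,ds$. The expected number of completions is $\mu_i\,\E\int_0^t\ind\{i\text{ is busy}\}\,ds$, and it is no larger. Divide by $\mu_i$, sum over $i$, and use that $N$ equals $W$ plus the number of busy job servers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renewal}(i)]
Write $B:=B(z)$.

\emph{Step 1: the static policy.} Under uniform pacing, $W$ is a GI/M/1 queue of rate $\nu(z)$. Its departures cannot outnumber its arrivals, so $\nu(z)\,\E\int_0^t\ind\{W\ge1\}\,ds\le\E\Lambda(t)$. Since $\E\Lambda(t)/t\to\lambda$, Lemma~\ref{lem:pace} gives $T\le w(\nu(z))+|z|/\nu(z)=B$.

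\emph{Step 2: an upper envelope for $f$.} The function $x\mapsto n/x+w(x)$ decreases continuously from $\infty$ to $0$ on $(\lambda,\infty)$. Let $g_n$ be the point where it equals $B$. Then $g_n$ increases in $n$. Since $z$ minimizes the index, each $z'\in\cF$ has $\nu(z')\le g_{|z'|}$. Hence $f(n)\le g_n$. Put
\[
p_n:=\frac1{g_nw(g_n)},\qquad v_n:=\frac{w(g_n)}{B},\qquad v_0:=1 .
\]
Then $p_n$ is nondecreasing, $v_n$ is decreasing, and
\begin{equation}\label{eq:v}
\frac n{g_n}=B(1-v_n),\qquad\frac1{v_n}=1+np_n,\qquad \frac1{g_n}=Bp_nv_n .
\end{equation}
The first identity gives $B(v_{n-1}-v_n)\le1/g_n$. The second gives $1/v_n-1/v_{n-1}\ge p_n$. Therefore
\begin{equation}\label{eq:d}
p_nv_n^2\le v_{n-1}-v_n\le p_nv_n .
\end{equation}
Since $v_n\to0$, we can choose $n_0\ge\max_{z'\in\cF}|z'|$ with $v_{n_0}\le1/2$. For $n>n_0$, redefine $g_n,p_n,v_n$ to equal their values at $n_0$. For all $n$ we still have $f(n)\le g_n$, $\;n/g_n\ge B(1-v_n)$, and $1/g_n=Bp_nv_n$.

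\emph{Step 3: reduction to the law $b$.} Let $\xi$ and $b$ be as in Lemma~\ref{lem:hazard} for these rates. The expected number of departures of $V_g$ from state $n$ by time $t$ is $g_n\E\int_0^t\ind\{V_g=n\}\,ds$. The number of such departures differs by at most one from the number of arrivals that bring $V_g$ to $n$. The latter have long-run rate $\lambda\Prb(\xi=n)$. By Lemma~\ref{lem:couple} and Fatou's lemma, $T^*\ge\E[\xi/g_\xi]$. Since $1-v_n$ is nondecreasing, Lemma~\ref{lem:hazard} yields
\begin{equation}\label{eq:red}
T^*\ge B\,\E[1-v_\xi]\ge B\Big(1-\sum_nb_nv_n\Big).
\end{equation}
Here $b_n\propto\beta_np_nv_n$, where $\beta_n:=\prod_{k<n}(1-p_k)$.

\emph{Step 4: a potential function.} Let $c:=1/\sqrt2$ and $\Psi(v):=-\frac c2\,v(1-v)$. For $v\in[0,1]$,
\begin{align*}
\Psi(v)+v\Psi'(v)-v(v-c)&=\big(\tfrac{3c}2-1\big)v^2\ge0,\\
\Psi(v)+v^2\Psi'(v)-v(v-c)&=c\,v(v-c)^2\ge0 .
\end{align*}
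By linearity, $\Psi(v)+d\,\Psi'(v)\ge v(v-c)$ for every $d\in[v^2,v]$. For $n\le n_0$, the convexity of $\Psi$ and~\eqref{eq:d} therefore give
\begin{equation}\label{eq:step}
\Psi(v_{n-1})\ \ge\ \Psi(v_n)+(v_{n-1}-v_n)\Psi'(v_n)\ \ge\ (1-p_n)\Psi(v_n)+p_nv_n(v_n-c).
\end{equation}
For $n>n_0$ we have $v_{n-1}=v_n\le1/2$. Since $\Psi(v)\ge v(v-c)$ on $[0,1/2]$, the inequality between the two ends of~\eqref{eq:step} holds for these $n$ as well. Multiply it by $\beta_n$ and sum over $n\ge1$. The sum telescopes and $\beta_n\to0$, so
\[
0=\Psi(1)\ge\sum_n\beta_np_nv_n(v_n-c).
\]
Thus $\sum_nb_nv_n\le c$, and~\eqref{eq:red} gives $T^*\ge(1-c)B=B/(2+\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renewal}(ii)]
\emph{Step 1: non-idling dispatchers.} We claim that on any composition $y$ with rates $\mu_i$ and $\nu(y)>\lambda$, every non-idling dispatcher has
\begin{equation}\label{eq:nonidle}
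T\le w(\nu(y))+\frac{|y|}{\nu(y)}+\sum_i\Phi(\mu_i).
\end{equation}
Use the clocks and the queue $Q$ of~\eqref{eq:NQ}. Then $W\le Q$, so the waiting jobs contribute at most $w(\nu(y))$. As in the proof of Lemma~\ref{lem:pace}, the expected busy time of job server $i$ is at most its expected number of starts divided by $\mu_i$. There are two kinds of starts.

A start from the queue occurs at each tick of $i$ with $W\ge1$. The expected number by time $t$ is $\mu_i\E\int_0^t\ind\{W\ge1\}\,ds$. Summed over $i$, this is at most $\E\Lambda(t)$, so it is at most $\E\Lambda(t)\,\mu_i/\nu(y)$ for each $i$. These starts contribute at most $|y|/\nu(y)$ to $T$.

All other starts occur at arrivals. Between two of them on $i$, some inter-arrival interval contains a tick of $i$. Their long-run rate is therefore at most $\lambda\E[1-e^{-\mu_iX}]=\lambda\mu_i\Phi(\mu_i)$. This proves~\eqref{eq:nonidle}.

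\emph{Step 2: a cutoff rate.} Let $B:=B(z)$ and $\eta:=1/B$. Put
\[
Y:=1-e^{-\eta X/2},\qquad p:=\E Y^2/\E Y\in(0,1],\qquad \gamma:=p\eta/2 .
\]
Then $\eta\Phi(\eta/2)=2\,\E Y$ and $\eta\Phi(\eta)=(2-p)\E Y$. The power series of $1-(1-Y)^p$ has nonnegative coefficients that sum to $1$, and the first coefficient is $p$. Hence
\[
\gamma\Phi(\gamma)=\E[1-(1-Y)^p]\le p\,\E Y+(1-p)\E Y^2=p(2-p)\E Y .
\]
In summary,
\begin{equation}\label{eq:cut}
\Phi(\eta)=(1-p/2)\,\Phi(\eta/2),\qquad\Phi(\gamma)\le2\Phi(\eta).
\end{equation}

\emph{Step 3: discarding slow job servers.} Order the job servers of $z$ from fastest to slowest. Every nonempty prefix $y$ has $|y|/\nu(y)\le|z|/\nu(z)\le B$. Since $w(\nu(z))\le B$, we have $\nu(z)\ge1/\Phi(\eta)$. Let $y_0$ be the shortest prefix with $\nu(y_0)\ge1/\Phi(\eta)$. By minimality, $|y_0|-1\le B/\Phi(\eta)$.

Obtain the prefix $y$ from $y_0$ by deleting all job servers of rate below $\gamma$. This removes a total rate of at most $|y_0|\gamma\le B\nu(y_0)\gamma=\nu(y_0)p/2$. By~\eqref{eq:cut}, $\nu(y)\ge1/\Phi(\eta/2)$, which means $w(\nu(y))\le2B$. Moreover, since $\Phi(\eta)\le1/\eta=B$,
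\[
\sum_{i\in y}\Phi(\mu_i)\le|y_0|\,\Phi(\gamma)\le2B+2\Phi(\eta)\le4B .
\]
Now~\eqref{eq:nonidle} gives $T\le7B$. Part~(i) and $7(2+\sqrt2)<24$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
For the family of subsets of the given composition, $f(k)=\sum_{i\le\min(k,n)}\mu_i$. By Lemma~\ref{lem:pace}, the waiting line under ranked pacing is distributed as $V_f$. Also $|\{i:\theta_i\le W\}|\le W$. Hence $\E\int_0^tN\,ds\le2\,\E\int_0^tV_f\,ds$, and $V_f$ is optimal by Lemma~\ref{lem:couple}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{The cluster.} Let $\lambda=1$ and let $r\ge2$ be an integer. Put
\[
R:=r^3,\qquad q:=r^2,\qquad K:=R-q,\qquad S:=K(K+1)/2,
\]
and for $k\ge1$ put
\[
\varphi_k:=1+\frac1{R-\min(k,K)},\qquad t_k:=\frac k{\varphi_k}.
\]
The sequence $\varphi_k$ is nondecreasing. So is $t_k$: this is clear for $k\ge K$, and for $k<K$,
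\[
t_{k+1}-t_k=1-\frac{R+1}{(R-k)(R+1-k)}>0 .
\]
Choose $L>S^2+S$, $s_m=L$, $s_c=1$, and $\tau^p_j=0$ for all servers. There is one \emph{hub}, with memory $L^2$ and $\tau^c=0$. There are $K$ \emph{helpers}. Helper $j$ has memory $j(L+K)$ and $\tau^c_j=t_j$. It can host at most $j$ blocks, because $jK<L$. The helpers together can thus host at most $S$ blocks.

\emph{Dynamic policies.} For $k\le K$, place blocks $1,\dots,k$ on helper $k$ and the other blocks on the hub. The helper has $kK$ units of free memory and the hub has $kL$. This is enough for $k$ jobs, each with mean service time $t_k$. Hence $f(k)\ge\varphi_k$ for all $k$. By Lemma~\ref{lem:couple}, $T^*$ is at most the stationary mean of $V_\varphi$. The stationary weights of $V_\varphi$ are $R-n$ at $n\le K$, and $q\,(q/(q+1))^{i}$ at $K+i$. Therefore, as $r\to\infty$,
\[
T^*\le\frac{R^3/6+q^2(R+1)}{(R^2-q^2)/2}=(1+o(1))\frac R3 .
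\]

\emph{Fixed placements.} Suppose the hub hosts $L-k$ blocks. No job can be served unless $1\le k\le S$. Every job has at least $L-S$ blocks processed at the hub. So at most $\lfloor kL/(L-S)\rfloor=k$ jobs run at once.

Every chain must also visit helpers whose indices sum to at least $k$. If one of these indices is at least $k$, the mean service time is at least $t_k$. Otherwise it is $\sum_jj/\varphi_j\ge k/\varphi_k=t_k$. By Lemma~\ref{lem:couple}, the occupancy dominates that of the M/M/$k$ queue with total service rate $\varphi_k$. This gives
\[
T\ge\frac k{\varphi_k}+\frac{C_k}{\varphi_k-1},
\]
where $C_k$ is the stationary probability that all $k$ servers of that queue are busy.

If $k\ge R$, the first term is at least $(1-o(1))R$. If $k<R$, then $k+1/(\varphi_k-1)\ge R$, so it remains to show that $C_k\to1$ uniformly in $k<R$. The stationary law $\pi$ of the M/M/$k$ queue satisfies
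\[
\frac{\pi_{k-i}}{\pi_k}=\prod_{j=0}^{i-1}\varphi_k\Big(1-\frac jk\Big)\le\exp\Big(\frac iq-\frac{i(i-1)}{2R}\Big),\qquad\sum_{n\ge k}\frac{\pi_n}{\pi_k}=\frac{\varphi_k}{\varphi_k-1}\ge q .
\]
Since $R\le q^2$, the first bound sums over $i\ge1$ to $O(\sqrt R)$. Hence $(1-C_k)/C_k=O(\sqrt R/q)=O(r^{-1/2})$. Every fixed placement thus has $T\ge(1-o(1))R$, and the theorem follows by taking $r$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take one fast job server of rate $R:=n^{3/2}$ and $n$ slow job servers of rate $1$. At time $0$, $n$ jobs arrive. Further jobs arrive as a Poisson process of rate $R+n$ until an independent exponential time $H$ of mean $1$. No jobs arrive after $H$. The dispatcher may observe $H$ when it occurs.

\emph{Without migration.} Let $U(t)$ be the number of busy slow job servers. Until it occurs, $H$ has hazard rate $1$ given everything the dispatcher has seen. Therefore
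\[
x:=\E\int_0^HN\,dt=\E N(H-),\qquad u:=\E\int_0^HU\,dt=\E U(H-).
\]
Before $H$, the expected number of arrivals is $n+(R+n)$. The expected number of departures is at most $R+u$. Hence $x\ge2n-u$. Each job that is on a slow job server at time $H$ stays there for a further expected time $1$. The expected total response time is thus at least $x+u\ge2n$.

\emph{With migration.} Let $V:=V_f$ and $Y:=(V-n)_+$. Before $H$, the process $Y$ increases at rate at most $R+n$. When it is positive, it increases and decreases at rate exactly $R+n$ each. So $Y^2$ has drift at most $2(R+n)$, and $\E Y(H)^2\le2(R+n)$. The expected cost before $H$ is
\[
\E\int_0^HV\,dt=\E V(H)\le n+\sqrt{2(R+n)} .
\]
After $H$ the departure rate is at least $R$ until the system empties. The remaining expected cost is therefore at most
\[
\frac{\E V(H)^2}{R}\le\frac{2n^2+4(R+n)}{R}=O(\sqrt n).
\]
The total is $n+O(n^{3/4})$, and the theorem follows by taking $n$ large.
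\end{proof}

\end{document}
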